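# POLYGONS, AND THEIR EXACT DERIVATIVE RELAXATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every convex polygon has a linear programming formulation which can be differentiated down to degree 3, along a sequence of non-negative directions, without enlarging the polygon (down to degree 4, if the directions are to be strictly positive). If a single positive direction is used throughout, every $N$-gon requires degree $\Omega(\log N)$, and some $N$-gons require degree $\Omega(N^{1/4})$.

## 1. Introduction

Derivative relaxations were developed by Renegar [9]. Each differentiation lowers the degree of a hyperbolic program by one, and in general enlarges the feasible region. He remarked that the direction of differentiation may change from one step to the next ([9], §5), but built his relaxations from a single direction.

We ask how far the degree of a linear program can be lowered with nothing being lost. The linear program describes a polytope as the projection of its feasible region, and the relaxation is required to have the same projection. The answer depends sharply on whether the direction may change.

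With a sequence of non-negative directions, every convex polygon can be reached in degree 3, whatever the number $N$ of its vertices (Theorem 3). In particular, every polygon is a projection of a slice of a cubic hyperbolicity cone. The same holds in degree $d+1$ for polytopes of dimension $d$ with vertices on the moment curve. No hyperbolic program of smaller degree will do. Strictly positive directions cost at most one more degree (Theorem 7).

With a single positive direction, every $N$-gon needs degree $\Omega(\log N)$, a bound which regular polygons attain (Theorem 8). Some $N$-gons need degree $\Omega(N^{1/4})$ (Theorem 11). Both bounds allow any formulation, with any number of variables.

Neither linear nor semidefinite programming can describe all polygons in bounded degree. A generic $N$-gon needs $\sqrt{2N}$ linear inequalities [3], or a semidefinite constraint of order $(2N)^{1/4}$ [5]. For all $N$-gons, the required order tends to infinity with $N$ [4]. The best earlier upper bound known to us on the degree of a hyperbolic description of an arbitrary $N$-gon is $O(N^{2/3})$, from Shitov's linear formulations [12]. Single-direction relaxations have semidefinite descriptions [11], but their sizes depend on the number of variables, so our lower bounds do not follow from those just quoted.

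The construction owes much to Purbhoo [8]. He proved that the polynomials $p_U$ of §3 are stable, and hence hyperbolic. We show that they are restrictions of derivative polynomials of linear programs, and that their cones project exactly onto polytopes. His result is reproved along the way, in the case we need.

## 2. Fundamentals

We use the terminology of [9]. The open and closed hyperbolicity cones of $p$ are $\Lambda_{++}(p)$ and $\Lambda_+(p)$. We write $D_e$ for differentiation in direction $e$, $\mathbf 1$ for the vector of ones, and $\sigma_k$ for the elementary symmetric polynomial of degree $k$.

Throughout, $P\subset\mathbb R^d$ is a polytope of dimension $d\ge2$, with vertices $v_1,\dots,v_N$.

> A *formulation* of $P$ consists of an affine subspace $\mathcal A\subseteq\mathbb R^M$ and an affine map $\pi$ for which $\pi(\mathcal A\cap\mathbb R^M_+)=P$.

> A *derivative polynomial* of degree $k\geq1$ is a non-zero polynomial
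> $$p=D_{e_1}\cdots D_{e_{M-k}}(x_1\cdots x_M),\qquad e_1,\dots,e_{M-k}\in\mathbb R^M_+.$$
> It is *exact* for the formulation if $\pi(\mathcal A\cap\Lambda_+(p))=P$.

Thus, exactness means that the relaxation and the linear program have the same optimal value for every linear objective in $\pi(x)$.

The directions in [9] lie in the open cone. The following limiting argument accommodates zero coordinates.

**Lemma 1.** *A derivative polynomial $p$ is hyperbolic in direction $\mathbf 1$, and $\mathbb R^M_+\subseteq\Lambda_+(p)$. Every polynomial obtained from $p$ by differentiating in non-negative directions is non-negative on $\Lambda_+(p)$.*

*Proof.* Assume $q$ has degree at least 2, has non-negative coefficients, is hyperbolic in direction $\mathbf 1$, and satisfies $\mathbb R^M_+\subseteq\Lambda_+(q)$. Assume $e\ge0$ and $D_eq\not\equiv0$.

For $\eta>0$, the polynomial $D_{e+\eta\mathbf 1}q$ is hyperbolic in direction $\mathbf 1$, and its cone contains $\Lambda_+(q)$ ([9], §4 and Theorem 3). Since $D_eq(\mathbf 1)>0$, eigenvalues vary continuously as $\eta\to0$. Hence $D_eq$ is hyperbolic in direction $\mathbf 1$, and $\Lambda_+(q)\subseteq\Lambda_+(D_eq)$.

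The lemma follows by induction, each of these polynomials being non-negative on its own cone. □

There is a floor beneath all that follows. The argument, by chains of faces, is known (cf. [10]).

**Proposition 2.** *If $p$ is any hyperbolic polynomial, $\mathcal A$ and $\pi$ are affine, and $\pi(\mathcal A\cap\Lambda_+(p))=P$, then $\deg p\ge d+1$.*

*Proof.* Choose a chain of $d+1$ non-empty faces of $P$. Their preimages form a strictly increasing chain of faces of $X:=\mathcal A\cap\Lambda_+(p)$. Each face of $X$ is the intersection of $\mathcal A$ with the smallest face of $\Lambda_+(p)$ containing it. We thus obtain faces $F_0\subsetneq\dots\subsetneq F_d$ of $\Lambda_+(p)$.

Multiplicity strictly decreases along this chain ([9], Theorem 26), so $\deg p\ge\operatorname{mult}(F_0)\ge d$. If $\deg p=d$, then $F_0$ is the lineality space ([9], Proposition 11). In that case $X$ is a cone with apex at any point of $\mathcal A\cap F_0$. Its image is then a single point or is unbounded, a contradiction. □

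## 3. Many Directions

Let $u_j:=(1,v_j)\in\mathbb R^{d+1}$.

> The polytope $P$ is *alternating* if its vertices can be ordered so that all maximal minors of the matrix $U=[u_1\cdots u_N]$ are non-zero and of one sign.

Reflecting $P$ if necessary, we take the sign to be positive. There are two principal examples:

- Every convex polygon, its vertices listed counterclockwise.
- Every cyclic polytope with vertices $v_j=(t_j,t_j^2,\dots,t_j^d)$, where $t_1<\dots<t_N$. The minors are Vandermonde determinants.

**Theorem 3.** *If $P$ is alternating, then $P$ has a formulation in at most $(2d+3)N$ variables for which some derivative polynomial of degree $d+1$ is exact. Each of the directions is non-negative and has at most three non-zero coordinates.*

For an $n\times N$ matrix $U$, define
$$p_U(y):=\sum_{|B|=n}\det(U_B)\prod_{j\in B}y_j,$$
where $U_B$ consists of the columns indexed by $B$, in increasing order. By an *elementary operation* we mean adding a positive multiple of column $j$ to column $j+1$.

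Two lemmas prepare for the proof. The first is a form of the classical elimination for totally positive matrices (cf. [13]).

**Lemma 4.** *Assume $N\geq n$ and all maximal minors of $U\in\mathbb R^{n\times N}$ are positive. There are $n\times n$ matrices $G,T$ of positive determinant such that $GU$ is obtained from $[\,T\;\;0\,]$ by at most $nN$ elementary operations.*

*Proof.* First we append a column, keeping all maximal minors positive. Let
$$u_{N+1}:=\sum_{s=0}^{n-1}(-\epsilon)^su_{N-s}.$$
If $B\subseteq\{1,\dots,N\}$ has $n-1$ elements, and $s$ is least with $N-s\notin B$, then
$$\det[U_B\;\,u_{N+1}]=\epsilon^s\det(U_{B\cup\{N-s\}})+O(\epsilon^{s+1}).$$
This is positive for small $\epsilon>0$.

Append $n$ columns in this manner, and let $G$ be the inverse of the appended block. Every $k\times k$ minor in the first $k$ rows of $GU$ is then positive. Indeed, it equals the maximal minor obtained by adjoining the last $n-k$ columns of the identity. Let $\Delta_k(j)$ be the minor in the first $k$ rows and in columns $j-k+1,\dots,j$, with $\Delta_0:=1$.

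We reduce $GU$ in $n$ rounds. In round $k$, for $j=N,N-1,\dots,k+1$, subtract from column $j$ the multiple of column $j-1$ which makes its $k^{\text{th}}$ entry vanish.

Inductively, at the start of round $k$, each column $j\ge k$ has its first $k-1$ entries equal to zero. It also differs from the original column $j$ by a combination of the original columns $j-k+1,\dots,j-1$. Its $k^{\text{th}}$ entry is therefore $\Delta_k(j)/\Delta_{k-1}(j-1)>0$. Thus, all multipliers in the round are defined and positive, and the inductive description passes to the next round.

In the end we have $[\,T\;\;0\,]$, with $T$ triangular and of positive diagonal. Now reverse the steps. □

The second lemma realizes an elementary operation by two differentiations. Purbhoo's proof [8] also proceeds by such operations, but verifies that they preserve stability by a different route. The idea here is akin to expressing the minors as sums over matchings in a planar graph [7].

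**Lemma 5.** *Assume $N\geq n$ and all maximal minors of $U\in\mathbb R^{n\times N}$ are positive. There is a derivative polynomial of degree $n$, in at most $(2n+1)N$ variables, which becomes a positive multiple of $p_U(y)$ when all variables except certain $y_1,\dots,y_N$ are set to zero. Each direction has at most three non-zero coordinates.*

*Proof.* Call $y_1,\dots,y_N$ the *active* variables. Since $p_{GU}=\det(G)\,p_U$, we may follow the operations of Lemma 4.

For the matrix $[\,T\;\;0\,]$, use $y_1\cdots y_n=\partial_{y_{n+1}}\cdots\partial_{y_N}(y_1\cdots y_N)$.

Assume the derivative polynomial $q$ serves for a matrix $W$, and let $W'$ result from adding $t$ times column $j$ to column $j+1$. Write
$$p_W=f_0+f_1y_j+f_2y_{j+1}+f_3y_jy_{j+1},$$
where no $f_i$ involves $y_j$ or $y_{j+1}$. The only minors to change are those containing column $j+1$ but not column $j$. As the columns are adjacent, no signs arise, and
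$$p_{W'}=f_0+f_1y_j+(f_2+tf_1)y_{j+1}+f_3y_jy_{j+1}.$$

Introduce new variables $z,z'$, and let
$$
\begin{aligned}
\tilde q&:=(\partial_z+\partial_{y_j})\,(\partial_{z'}+\partial_{y_{j+1}}+t\,\partial_{y_j})\,(zz'q)\\
&=(1+z\,\partial_{y_j})\,\bigl(1+z'(\partial_{y_{j+1}}+t\,\partial_{y_j})\bigr)\,q.
\end{aligned}
$$
Padding the old directions with zeros shows that $zz'q$ is a derivative polynomial. Hence, so is $\tilde q$.

Set the inactive variables to zero, along with $y_j$ and $y_{j+1}$. What remains of $\tilde q$ is a positive multiple of
$$f_0+f_1z+(f_2+tf_1)z'+f_3zz'.$$
Thus $\tilde q$ serves for $W'$, with $z,z'$ active in place of $y_j,y_{j+1}$. Each operation has cost two variables. □

*Proof of Theorem 3:* Let $p$ be given by Lemma 5, with $n=d+1$. Let $\mathcal A$ consist of the points whose inactive coordinates vanish and whose active coordinates satisfy $\sum_jy_j=1$. With $\pi(x):=\sum_jy_jv_j$, this is a formulation of $P$. Lemma 1 gives $P\subseteq\pi(\mathcal A\cap\Lambda_+(p))$.

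Any $d+1$ vertices are affinely independent, so each facet has exactly $d$ vertices. Let $F$ index the vertices of a facet, and let $\partial_F:=\prod_{j\in F}\partial_{y_j}$. Then
$$\ell_F(y):=\partial_Fp_U(y)=\sum_j\bigl|\det[U_F\;\,u_j]\bigr|\,y_j.$$
All vertices lie on one side of the facet, so the non-zero determinants here have a common sign $\varepsilon_F$. Consequently, on $\mathcal A$,
$$\ell_F(y)=\varepsilon_F\det\bigl[\,U_F\;\;(1,\pi(x))\,\bigr].\tag{1}$$
That is, $\ell_F(y)\ge0$ is precisely the facet inequality for $\pi(x)$.

On $\mathcal A$, the functional $\ell_F$ is a positive multiple of $\partial_Fp$, which is non-negative on $\Lambda_+(p)$ (Lemma 1). Hence, for $x\in\mathcal A\cap\Lambda_+(p)$, the point $\pi(x)$ satisfies every facet inequality. □

Once the polynomial has been constructed, the inactive variables can be discarded.

**Corollary 6.** *If $P$ is alternating, then*
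$$P=\Bigl\{\sum_jy_jv_j:\ \sum_jy_j=1,\ y\in\Lambda_+(p_U)\Bigr\}.$$
*The least degree of a hyperbolic program whose feasible region projects onto $P$ is $d+1$. For every convex polygon, it is 3.*

*Proof.* The point with active coordinates 1 and inactive coordinates 0 lies in $\Lambda_+(p)$ and is not a zero of $p$. Hence it lies in $\Lambda_{++}(p)$. Thus $p_U$ is hyperbolic in direction $\mathbf 1$, and its cone is the corresponding section of $\Lambda_+(p)$. Now apply Theorem 3 and Proposition 2. □

For a square, $p_U$ is a multiple of $\sigma_3(y_1,\dots,y_4)$. For any polygon, it is a multiple of
$$\sum_{i<j<l}\operatorname{area}(v_i,v_j,v_l)\,y_iy_jy_l .$$

## 4. Positive Directions

At the price of one degree, the directions can be placed in the open orthant. Each then lies in the open hyperbolicity cone of the preceding derivative, as [9] requires.

**Theorem 7.** *If $P$ is alternating, then $P$ has a formulation in at most $(2d+5)(N+1)$ variables for which some derivative polynomial of degree $d+2$, with strictly positive directions, is exact.*

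*Proof.* Let $\hat U$ have columns $\hat u_j:=(u_j,R^j)$ for $j\le N$, followed by $\hat u_{N+1}:=(0,\dots,0,1)$. For large $R$, expansion along the last row shows all maximal minors of $\hat U$ to be positive. Moreover, $\partial_{y_{N+1}}p_{\hat U}=p_U$.

Apply Lemma 5 to $\hat U$, and let $p_\eta$ be the derivative polynomial obtained by adding $\eta\mathbf 1$ to every direction. Its coefficients are continuous in $\eta$. Define $\mathcal A$ and $\pi$ as before, with the additional equation $y_{N+1}=0$. We claim $p_\eta$ is exact for all small $\eta>0$.

Assume otherwise. By (1), there are a facet $F$, a sequence $\eta\to0$, and points $x_\eta\in\mathcal A\cap\Lambda_+(p_\eta)$ at which $\ell_F<0$. By Lemma 1,
$$\partial_Fp_\eta(x_\eta)\ge0\qquad\text{and}\qquad\partial_{y_{N+1}}\partial_Fp_\eta(x_\eta)\ge0 .$$
These three inequalities are homogeneous. None involves the coordinates in $F$, because $p_\eta$ has degree at most one in each variable. Scale the remaining active coordinates to have unit length, and pass to a limit point $\bar y$.

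Let $q:=\partial_Fp_{\hat U}$, a quadratic form in the variables $y_j$, $j\notin F$. Since $\partial_{y_{N+1}}q=\ell_F$, we obtain
$$\bar y\ne0,\qquad\bar y_{N+1}=0,\qquad q(\bar y)\ge0,\qquad\partial_{y_{N+1}}q(\bar y)=0 .$$
As $q$ has no term in $y_{N+1}^2$, it is non-negative on the two-dimensional space spanned by $\bar y$ and the last coordinate vector.

To reach a contradiction, it suffices to find a hyperplane on which $q$ is negative definite. Modulo the span of the columns in $F$, the other columns of $\hat U$ are pairwise independent vectors in a plane. In suitable coordinates they are $c_j(1,\theta_j)$, with $c_j\ne0$ and the numbers $\theta_j$ distinct. With $z_j:=|c_j|y_j$, the form $q$ is thus a positive multiple of $\sum_{j,l}|\theta_j-\theta_l|z_jz_l$. On the hyperplane $\sum_jz_j=0$,
$$\sum_{j,l}|\theta_j-\theta_l|\,z_jz_l=-2\int_{-\infty}^{\infty}\Bigl(\sum_{j:\,\theta_j\le\theta}z_j\Bigr)^2d\theta,$$
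which is negative unless $z=0$. □

## 5. One Direction

We turn to the relaxations of [9], §8. The polytope is no longer assumed to be alternating.

> The *single-direction degree* $k(P)$ is the least $k$ such that, for some formulation of $P$ and some $e\in\mathbb R^M_{++}$, the polynomial $D_e^{M-k}(x_1\cdots x_M)$ is exact.

Rescaling the variables, we may assume $e=\mathbf 1$. The relaxed cone is then ([9], §5)
$$K:=\{x\in\mathbb R^M:\ \sigma_1(x)\ge0,\ \dots,\ \sigma_k(x)\ge0\}.$$

**Theorem 8.** *Every polytope $P$ of dimension $d$ with $N$ vertices satisfies*
$$k(P)\ \ge\ \frac{\log_2N}{2048\,(d+2)^6}.$$

The regular $N$-gon has a formulation with $M=O(\log N)$ ([2], [3]), and one may always take $k=M$. Thus the order of growth in $N$ is best possible. For regular polygons, differentiating in one direction gains no more than a constant factor over not differentiating at all.

Both of our lower bounds come from the fact that vectors in the dual cone $K^*$ are nearly constant. Let $\delta$ be the reciprocal of an integer greater than 1, and let $L:=32k/\delta^2$.

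> A non-negative vector is *flat* if its coordinates lie in $[1-\delta,1]$, apart from at most $2L$ *exceptional* coordinates whose sum is at most $2L$.

**Lemma 9.** *If $M\ge2L$, then every non-zero $b\in K^*$ has a flat positive multiple.*

*Proof.* Let $x$ have $L$ coordinates equal to 1, another $L$ equal to $-(1-\delta)$, and the rest equal to 0. We claim $x\in K$.

The numbers $c_q:=\sigma_q(x)$ are the coefficients of $f(z)=(1+z)^L(1-(1-\delta)z)^L$. Comparing coefficients in
$$(1+z)(1-(1-\delta)z)\,f'(z)=L\,(\delta-2(1-\delta)z)\,f(z)$$
gives
$$(q+1)c_{q+1}=\delta(L-q)c_q-(1-\delta)(2L-q+1)c_{q-1}.$$
We show $qc_q\ge\frac14\delta L\,c_{q-1}>0$ for $1\le q\le k$. This holds for $q=1$, since $c_0=1$ and $c_1=\delta L$. If it holds for some $q<k$, then
$$(q+1)c_{q+1}\ \ge\ \Bigl(\frac{\delta L}2-\frac{8q}\delta\Bigr)c_q\ \ge\ \frac{\delta L}4\,c_q>0 .$$
The claim follows.

Since $\mathbb R^M_+\subseteq K$, we have $b\ge0$. Scale $b$ so that its $L$ largest coordinates have mean 1. Place the negative entries of $x$ on these coordinates, and the positive entries on the $L$ smallest. Then $\langle b,x\rangle\ge0$ says that the $L$ smallest have mean at least $1-\delta$. All other coordinates lie between the two means, and the $2L$ extreme coordinates sum to at most $2L$. □

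Next we factor the slack matrix, as in [14] and [4]. For each $i$, fix an affine function $\ell_i$ on $\mathbb R^d$ which vanishes at $v_i$ and is positive at the other vertices.

**Proposition 10.** *If $k=k(P)$, there exist non-negative vectors $a_j$, flat vectors $b_i$, and numbers $\rho_i>0$ such that*
$$\langle b_i,a_j\rangle=\rho_i\,\ell_i(v_j)\qquad\text{for all }i,j .$$
*In particular, $a_i$ and $b_i$ have disjoint supports.*

*Proof.* In a formulation attaining $k(P)$, choose $a_j\in\mathcal A\cap\mathbb R^M_+$ with $\pi(a_j)=v_j$.

First assume the supports of the $a_j$ together cover fewer than $2L$ coordinates. Setting the other coordinates to zero, and deleting them, leaves a formulation of $P$. Linear programming duality gives $b_i\ge0$ with $\langle b_i,x\rangle=\ell_i(\pi(x))$ on its affine subspace. A small multiple of $b_i$ is flat, every coordinate being declared exceptional.

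Otherwise $M\ge2L$, and the average of the $a_j$ has at least $k$ positive coordinates. The average thus lies in the interior of $K$. By exactness, the minimum of $\ell_i\circ\pi$ on $\mathcal A\cap K$ is 0. Conic duality under strict feasibility gives $b_i\in K^*$ with $\langle b_i,x\rangle=\ell_i(\pi(x))$ on $\mathcal A$. Clearly $b_i\neq0$, so Lemma 9 applies. □

The selection of a subfamily in the next proof is borrowed from arguments about sunflowers (cf. [1]).

*Proof of Theorem 8:* Let $r:=d+2$, and apply Proposition 10 with $\delta:=1/(2r^2)$. The matrix $S_{ij}:=\langle b_i,a_j\rangle$ has rank at most $d+1$.

Let $q_{im}$ be the least non-negative integer for which $|b_{im}-1|\le(q_{im}+1)\delta$. It vanishes unless $m$ is exceptional for $b_i$, and it never exceeds $|b_{im}-1|/\delta$. Hence,
$$\sum_mq_{im}\le Q:=4L/\delta=1024\,r^6k .$$
Let the *label* of vertex $i$ at coordinate $m$ consist of $q_{im}$, together with whether or not $a_{im}>0$.

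Consider pairs $(Y,J)$, where $Y$ is a set of coordinates and $J$ is a non-empty set of vertices whose labels agree at each $m\in Y$. Choose a pair maximizing
$$|J|\cdot4^{\sum_{m\in Y}q_{im}}\qquad(i\in J).$$
Comparison with the pair $(\emptyset,\{1,\dots,N\})$ shows $N\le|J|\,4^Q$. It therefore suffices to prove $|J|=1$. Assume $|J|\ge2$.

Let $i$ be uniformly distributed in $J$, and let $m\notin Y$. By maximality, each of the two labels with first entry $q$ occurs at $m$ with probability at most $4^{-q}$. Thus $\mathbb E\,q_{im}\le2\sum_{q\geq 1}q4^{-q}<1$, and so
$$\mathbb E\,|b_{im}-1|\le2\delta\qquad(m\notin Y).\tag{2}$$

Coordinates $m\in Y$ contribute nothing to $S_{ij}$ when $i,j\in J$. Indeed, $a_{jm}>0$ implies $a_{im}>0$, and hence $b_{im}=0$. As $S_{ij}>0$ for $i\ne j$, it follows that $w_j:=\sum_{m\notin Y}a_{jm}$ is positive. By (2),
$$\mathbb E\,\bigl|S_{ij}/w_j-1\bigr|\le2\delta\qquad\text{for each }j\in J .$$

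Draw $i_1,\dots,i_r$ independently and uniformly from $J$, and form the matrix $Z_{st}:=S_{i_si_t}/w_{i_t}$. Its diagonal is zero, and
$$\mathbb E\sum_{s\ne t}|Z_{st}-1|\le2\delta\,r(r-1)<1 .$$
For some outcome, then, $Z$ is at distance less than 1 from $\mathbf 1\mathbf 1^T-I$ in operator norm. The latter matrix has eigenvalues $r-1$ and $-1$, so $Z$ is non-singular. However, $\operatorname{rank}Z\le\operatorname{rank}S<r$, a contradiction. □

## 6. A Hard Polygon

The logarithmic bound is far from the worst case.

**Theorem 11.** *For each $N\ge3$ there is a number $C\geq 2$ with the following property. If $t_1\ge C$ and $t_{j+1}\ge t_j^{5C}$ for all $j<N$, then the polygon $P$ with vertices $(t_j,t_j^2)$, $j=1,\dots,N$, satisfies*
$$k(P)\ \ge\ N^{1/4}/310 .$$

Counting parameters, as is done for linear programs in [3], is of no direct use, because the number of variables is unrestricted. Instead, we use flatness to show that only $O(k)$ of the coordinates must account for many different orders of magnitude. A parameter count then limits how many there can be.

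**Lemma 12.** *Let $h\ge1$ and $s:=(h+1)^2+1$. If $C$ is sufficiently large in terms of $h$, there do not exist vectors $\alpha_c,\beta_c\in\mathbb R^h$ and positive numbers $\gamma_c,\Gamma_c$ $(c=1,\dots,s)$ satisfying all of the following:*

- *$\alpha_c$ and $\beta_c$ have disjoint supports, for each $c$;*
- *$|1-\langle\alpha_g,\beta_c\rangle|\le\Gamma_c/\gamma_g$ for all $g,c$;*
- *$\gamma_1\ge C$, and $\gamma_{c+1}\ge(s\Gamma_c)^C$ for $c<s$.*

*Proof.* Assume they exist. Define vectors in $\mathbb R^s$ by
$$z_0:=(\gamma_g)_g,\qquad z_m:=(\gamma_g\alpha_{gm})_g\quad(m=1,\dots,h).$$
Let $\phi_c$ be the squared distance from $z_0$ to the span of $\{z_m:\beta_{cm}\ne0\}$.

Every vector in this span has $c^{\text{th}}$ coordinate zero, so $\phi_c\ge\gamma_c^2$. Each coordinate of $z_0-\sum_m\beta_{cm}z_m$ is at most $\Gamma_c$ in absolute value, so $\phi_c\le s\Gamma_c^2$. Consequently,
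$$\phi_1\ge C\qquad\text{and}\qquad\phi_{c+1}\ge\phi_c^{\,C}.\tag{3}$$

Choosing a basis for the span from among the $z_m$ expresses $\phi_c$ as a ratio of two principal minors of the Gram matrix of $z_0,\dots,z_h$, with non-zero denominator. The Gram matrix has fewer than $s$ entries. Regarded as rational functions of those entries, the $s$ ratios are therefore algebraically dependent over $\mathbb Q$. Hence $\Phi(\phi_1,\dots,\phi_s)=0$ for a non-zero integer polynomial $\Phi$ that depends only on which minors occur.

There are finitely many choices of minors. Thus $\Phi$ has degree at most $D$, and coefficients of total absolute value at most $W$, where $D$ and $W$ depend only on $h$.

Order the monomials of $\Phi$ lexicographically, comparing exponents of the last variable first. Assume $C\ge2D$ and $C>W^2$. If the leading monomial first differs from another at variable $c$, then (3) shows the ratio of their values to be at least
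$$\phi_c^{\,1-D/C}\ge\sqrt C>W.$$
The leading term thus outweighs all the others together, contradicting $\Phi(\phi_1,\dots,\phi_s)=0$. □

*Proof of Theorem 11:* Choose $C\ge N$ large enough that Lemma 12 holds for every $h\le N$. Let $k:=k(P)$ and $\delta:=\frac12$, and put
$$h:=2L=256k,\qquad s:=(h+1)^2+1.$$
Since $2s^2\le(310k)^4$, it suffices to show $N\le2s^2$. Assume $N>2s^2$. Then $h\le N$, and every $t_j$ exceeds both $s$ and $2h+3$.

Apply Proposition 10, taking the $\ell_i$ from the tangents to the parabola, so that
$$\langle b_i,a_j\rangle=\rho_i(t_i-t_j)^2 .$$
For an index $r$ to be chosen below, let a bar denote restriction to the exceptional coordinates of $b_r$. Padding with zeros, we regard $\bar a_j,\bar b_i$ as vectors in $\mathbb R^h$.

At every other coordinate $m$, flatness gives $b_{im}\le h\le2h\,b_{rm}$. Hence, with $H_{ij}:=\langle\bar b_i,\bar a_j\rangle/\rho_i$,
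$$0\ \le\ (t_i-t_j)^2-H_{ij}\ \le\ 2h\,\frac{\rho_r}{\rho_i}\,(t_r-t_j)^2 .\tag{4}$$
The choice of $r$ depends on how the numbers $\tau_i:=\rho_it_i^2$ grow.

*Case 1: For some $r$, there are indices $i_1<\dots<i_s<r$, each satisfying $\tau_r\le t_i\tau_i$.*

For $i,j$ among these indices, the right side of (4) is at most $2h\tau_r/\rho_i\le2ht_i^3$. Thus,
$$\Bigl|1-\frac{H_{ij}}{t_j^2}\Bigr|\le\frac{2t_it_j+t_i^2+2ht_i^3}{t_j^2}\le\frac{t_i^4}{t_j}.$$
For $i=i_c$, put
$$\alpha_c:=\bar a_i/t_i^2,\qquad\beta_c:=\bar b_i/\rho_i,\qquad\gamma_c:=t_i,\qquad\Gamma_c:=t_i^4 .$$
Then $\gamma_1\geq C$ and $\gamma_{c+1}\ge t_i^{5C}\ge(s\Gamma_c)^C$. All three conditions of Lemma 12 hold, a contradiction.

*Case 2: There is no such $r$.*

Then for each $j>s$, one of the $s$ indices $i$ immediately preceding $j$ satisfies $\tau_j>t_i\tau_i$. Descending from $j=N>2s^2$, we find indices $i_0<i_1<\dots<i_{2s}$ with
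$$\tau_{i_{c+1}}>t_{i_c}\,\tau_{i_c}\qquad(0\le c<2s).$$
Take $r:=i_0$ and $\gamma_c:=t_{i_{2c-1}}$, for $c=1,\dots,s$.

Let $i=i_{2g}$ and $j=i_{2c}$, where $1\le g,c\le s$. We have $\tau_i\ge\gamma_g\tau_r\ge\gamma_g\rho_r$, as well as $t_i\ge\gamma_g$ and $t_j>t_r$. Hence, by (4),
$$\Bigl|1-\frac{H_{ij}}{t_i^2}\Bigr|\le\frac{2t_j}{t_i}+\frac{t_j^2}{t_i^2}+\frac{2h\rho_rt_j^2}{\tau_i}\le\frac{(2h+3)t_j^2}{\gamma_g}\le\frac{t_j^4}{\gamma_g}.$$
For $j=i_{2c}$, put
$$\alpha_c:=\bar b_j/\tau_j,\qquad\beta_c:=\bar a_j,\qquad\Gamma_c:=t_j^4 .$$
Since $i_{2c+1}>j$, we again have $\gamma_{c+1}\ge t_j^{5C}\ge(s\Gamma_c)^C$, and $\gamma_1\geq C$. Lemma 12 is contradicted in this case too. □

Thus, for these polygons, strictly positive directions give an exact relaxation of degree 4 if they may vary, and none of degree below $N^{1/4}/310$ if they may not.

## 7. Of Evaluation

The interpolation method of [9], §9, is tied to a single direction. For the cubic of Corollary 6, there is a direct substitute. The value $p_U(y)$ is the coefficient of top degree in the exterior product
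$$(1+y_1u_1)\wedge(1+y_2u_2)\wedge\cdots\wedge(1+y_Nu_N).$$
The exterior algebra of $\mathbb R^3$ has dimension 8, so the product takes $O(N)$ arithmetic operations. Storing the initial and final partial products gives the gradient in $O(N)$ operations as well.

Consider, then, a linear program consisting of linear equations and of $m$ constraints, each confining a pair of variables to a polygon. An example is the minimization of a separable, convex, piecewise linear function of $m$ bounded variables, subject to linear equations. By Corollary 6, such a problem is exactly a hyperbolic program of degree $3m$, however many sides the polygons have. Its logarithmic barrier has parameter $3m$ [6], and the barrier and its gradient can be evaluated in time linear in the total number of sides.

We do not know whether degree 3 can always be reached with strictly positive directions. Nor do we know whether all polytopes of dimension 3 have exact relaxations of bounded degree; Theorem 3 covers only the alternating ones.
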